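\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\n}{\mathbf n}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sat}{sat}

\title{\LARGE\bf Global Parking by Static Feedback: An Exact Criterion for Driftless Systems and a Sharp Smoothness Threshold for the Kinematic Bicycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brockett's condition forbids smooth static stabilization of nonholonomic vehicles, but parking asks only for convergence. We show that a bracket-generating driftless system of constant rank, on a connected manifold of dimension at least three, has a $C^\infty$ static feedback that brings \emph{every} state to a given target if and only if some continuous feedback has no other equilibrium and brings all solutions into a compact set. The criterion holds for all such systems with independent control fields on compact manifolds, and for a car with steering-rate input and any number of freely hinged trailers. For the kinematic bicycle, whose inputs are acceleration and steering angle, we find a sharp threshold. With the heading taken modulo $2\pi$, global parking is possible under arbitrary input limits with smooth steering and $C^{1,\alpha}$ acceleration, for each $\alpha<1$. With Lipschitz steering and $C^{1,1}$ acceleration, even local attractivity is impossible. The feedback laws do not provide Lyapunov stability or an exponential rate.
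\end{abstract}

\section{Introduction}
This paper asks when a nonholonomic vehicle can be parked from every initial state by one smooth, memoryless, time-invariant feedback law. Parking here means convergence to the target, without Lyapunov stability. We answer the question for bracket-generating driftless systems of constant rank and for the kinematic bicycle.

Brockett's theorem~\cite{brockett} rules out asymptotic stabilization by such laws. The classical remedies give up time invariance~\cite{coron} or continuity~\cite{astolfi,rifford,aicardi}. Recently, Todorovski, Kim, Astolfi, and Krsti\'c~\cite{source} used range-normalized polar coordinates to make the bicycle converge exponentially to a Lyapunov-unstable target, and the design has been extended to a tractor with one trailer~\cite{trailer}. These laws are undefined at the target position, jump across a cut of the Cartesian state space, and do not respect prescribed input limits. Once stability has been given up, Brockett's theorem no longer explains these defects.

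On Euclidean space, degree theory obstructs global attractivity as well~\cite{orsi}; see also~\cite{kvalheim}. A heading, however, lives on a circle, where $\dot\theta=1-\cos\theta$ has an unstable equilibrium that attracts every solution. Such attractors are well studied for unconstrained flows~\cite{sanchez}. The difficulty is to produce one under a nonholonomic constraint, with no exceptional orbit.

Theorem~\ref{thm:main} shows that, for the driftless systems above and in dimension at least three, it is necessary and sufficient that some continuous feedback bring all solutions into a compact set without stopping anywhere but at the target. No assumption is made on the growth vector or on singular curves. The bicycle has drift and behaves differently. It can be parked globally with bounded smooth steering and bounded $C^{1,\alpha}$ acceleration for each $\alpha<1$ (Theorem~\ref{thm:yes}), but not for $\alpha=1$ (Theorem~\ref{thm:no}). Actuating the steering rate instead of the steering angle removes this threshold (Corollary~\ref{cor:car}).

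Several ingredients have earlier sources. Controls with controllable linearizations are due to Coron~\cite{coron} and Sontag~\cite{sontag}. Realizing diffeomorphisms through the Gramian goes back to Brockett~\cite{liouville}; see~\cite{raginsky,abdelgalil}. Changing a flow inside a box and undoing the change downstream recalls Wilson's plugs~\cite{wilson}. For the bicycle, we combine attraction to a circle, as in~\cite{elhawwary}, with the normalization of~\cite{astolfi,source}.

\section{Driftless and Bicycle Models}
The first model is
\begin{equation}
\dot q=\sum_{i=1}^m u_if_i(q),\qquad q\in M, \label{eq:sys}
\end{equation}
where $M$ is a connected manifold without boundary, of dimension $n\ge3$. Smooth means $C^\infty$. Throughout, the $f_i$ are smooth and span a distribution $D$ of constant rank, and their iterated brackets span $TM$. In particular, $D$ has rank at least two. Smooth sections of $D$ are called \emph{admissible} fields. They are exactly the closed loops of smooth feedback laws.

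The second model is the bicycle of~\cite{source},
\begin{equation}
\dot x=v\cos\theta,\ \ \dot y=v\sin\theta,\ \ \dot\theta=\frac vL\tan\phi,\ \ \dot v=a, \label{eq:bike}
\end{equation}
with inputs $(\phi,a)$ and state space $\R^2\times\mathbb S^1\times\R$.

A feedback \emph{parks} a system at $p$ if every closed-loop solution exists for all $t\ge0$ and tends to $p$.

\section{Rerouting Through Pinches and Detours}
Our aim in this section is to make all orbits that start in a compact set visit a small target set, while changing the flow very little up to a diffeomorphism. We first squeeze these orbits through finitely many tiny openings. We then lead each opening to the target and back.

\subsection{Reroutings}
Fix a Riemannian metric, a time $T>0$, an open target set $U$, an admissible field $X$, and an open set $O$ on which $X\neq0$.

A \emph{rerouting} in $O$ is a pair $(\Phi,Z)$, where $\Phi$ is a diffeomorphism of $M$, $Z$ is a smooth field without zeros in $O$, $\Phi_*Z$ is admissible, and $(\Phi,Z)=(\mathrm{id},X)$ outside a compact subset of $O$, called the support. Its \emph{size} is $\sup|Z-X|$. To \emph{perform} it is to make the replacement
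\[
(f_i,X,U)\ \longmapsto\ (\Phi^*f_i,\,Z,\,\Phi^{-1}(U)),
\]
keeping the metric fixed. Thus the field barely changes, while the target may grow. Successive reroutings compose to a rerouting whose size is at most the sum of their sizes.

A compact set $S$ \emph{drains into} $A$ if every orbit from $S$ meets $A$ at a time in $(0,T)$. Suppose that $A$ is the union of $U$ and some boundaryless hypersurfaces transverse to $X$. Compactness and Gronwall's inequality give two facts.
\begin{itemize}
\item[(D1)] Draining persists for all solutions of every continuous field uniformly close to $X$.
\item[(D2)] Draining persists when $U$ is replaced by a large enough relatively compact open subset. It also persists when we delete from $U$ a small closed neighborhood of a compact piece of a transverse hypersurface.
\end{itemize}
The last statement holds because an orbit spends an open interval of time in $U$, and only isolated instants on the hypersurface.

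In a \emph{flow box} we use coordinates $(t,w)\in\R\times\R^d$, $d=n-1$, with $X=\partial_t$. The admissible fields $Y_i=f_i-(f_it)X$ are tangent to the levels of $t$. Let $B(t,w)$ be the $d\times m$ matrix with these columns. A point is \emph{regular} if the vectors $\ad_X^kY_i=\partial_t^kY_i$, $k\ge0$, span $\R^d$ there. This is an open condition.

\subsection{Controllable linearizations}
\begin{lemma}\label{lem:reg}
Let $S$ drain into a transverse coordinate disk in $O$. After an arbitrarily small rerouting with $\Phi=\mathrm{id}$, there are finitely many disjoint compact flow boxes $I_k\times Q_k\subset O$ of regular points such that each orbit from $S$ runs through the whole length of one of them during $(0,T)$.
\end{lemma}
\begin{proof}
Take a flow box around a compact subset $\{0\}\times Q$ of the disk into which $S$ drains. We claim that any point $(0,w_0)$ is regular for $X+\sum u_i(t)Y_i$, for some polynomial $u$ with $u(0)=0$.

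Choose such a polynomial maximizing the dimension of the span of the vectors $\ad^kY_i$ at this point, and choose $r$ so that the orders $k\le r$ give that span. For the proof of the claim, call the resulting field $X$ and use its flow box. By maximality, further controls that are $O(t^{r+1})$ leave the span unchanged. Let a covector $\omega$ on $\R^d$ annihilate it. Apply the control
\[
u=\sum_{j=1}^s\varepsilon_jt^{\alpha_j}\mathbf e_{i_j},\qquad \alpha_j>r,
\]
where the $\alpha_j$ are integers and the $\mathbf e_i$ are the coordinate vectors of $\R^m$. If $P_t$ is its evolution map on the levels, then $\langle\omega,(P_t^*Y_l(t))(w_0)\rangle$ has zero Taylor series at $t=0$. In its Volterra expansion~\cite{agrachev}, the coefficient of $\varepsilon_1\cdots\varepsilon_s$ is
\[
\int_{[0,t]^s}t_1^{\alpha_1}\cdots t_s^{\alpha_s}\,\kappa(t_1,\dots,t_s,t)\,dt_1\cdots dt_s .
\]
The kernel $\kappa$ is independent of the exponents and is smooth for each ordering of the $t_j$. For $t_1<\dots<t_s$ it equals
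\[
\langle\omega,[Y_{i_1}(t_1),\dots,[Y_{i_s}(t_s),Y_l(t)]\dots](w_0)\rangle .
\]
Hence each homogeneous Taylor part of $\kappa$, evaluated at $t=1$, is orthogonal on $[0,1]^s$ to all monomials with exponents above $r$. By the Weierstrass theorem it vanishes. So $\omega$ annihilates all iterated brackets of the fields $\partial_t^kY_i$. These are tangent to the levels, and together with $X$ they span the Lie algebra generated by $X$ and the $Y_i$. Therefore $\omega=0$, which proves the claim.

The same polynomial, translated in time, works at nearby points. Cover $Q$ by the interiors of finitely many compact sets $Q_k$, each served by one polynomial $u^k$. Pick distinct small times $t_k$ and a uniformly small, compactly supported control equal to $u^k(t-t_k)$ near $\{t_k\}\times Q_k$. Every perturbed orbit from $S$ meets one of these disjoint sets during $(0,T)$. Short flow boxes around them are as required.
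\end{proof}

\subsection{Pinching orbits through small openings}
Fix a compact regular flow box $I\times Q\subset O$ and a smooth $\beta\ge0$ with support in $(0,1)$ and integral one. For $J=[t_J,t_J+h]$ define
\begin{align*}
G_J(w)&=\int_0^1\beta(s)\,(BB^\top)(t_J+hs,w)\,ds,\\
|z|_{J,w}^2&=z^\top G_J(w)^{-1}z .
\end{align*}
By compactness, the derivatives of $B$ up to some order $N$ span $\R^d$ throughout the box. So for a unit vector $\omega$, the function $s\mapsto B(t_0+hs,w)^\top\omega$ on $[-2,2]$ is, up to $O(h^{N+1})$, a polynomial of degree at most $N$ with norm at least a constant times $h^N$. All norms on such polynomials are equivalent. Thus there is $C\ge1$ such that, for small $h$ and all $(t_0,w)\in I\times Q$, the norms belonging to the three intervals
\[
t_0+[-2h,-h],\quad t_0+[h,2h],\quad t_0+[-h,-h/2]
\]
are within a factor $C$ of each other and satisfy
\begin{equation}
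C^{-1}|z|\le|z|_{J,w}\le Ch^{-N}|z|. \label{eq:norm}
\end{equation}

Fix $K\ge5N+1$ with $2^K\ge C$, and put $\lambda_0=2^{-K}/C$. For large enough $\Lambda$ there is a smooth nondecreasing function $\lambda$, equal to $\lambda_0$ on $[0,1]$ and to $1$ on $[\Lambda,\infty)$, with
\begin{equation}
s\lambda'(s)/\lambda(s)\le1/(2C^2). \label{eq:slope}
\end{equation}
Given $h$ and a \emph{center} $(t_0,w_0)\in I\times Q$, let $J=t_0+[-2h,-h]$ and
\[
E(w_0,r)=\{w:|w-w_0|_{J,w_0}<rh^K\}.
\]
We call $[t_0-2h,t_0+2h]\times\overline{E(w_0,\Lambda)}$ a \emph{cell}, and the disk $\{t_0\}\times E(w_0,1)$ its \emph{core}.

\begin{lemma}[Pinch]\label{lem:pinch}
For all small $h$, every cell has the following property. For each neighborhood $V$ of its center in $\{t=t_0\}$, there is a rerouting $(\Phi,X)$ supported in the cell such that $\Phi$ maps the core into $V$ and $\Phi_*X=X$ near $\{t=t_0\}$.
\end{lemma}
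\begin{proof}
\emph{Step 1: realizing one map.} Let $J$ be $t_0+[-2h,-h]$ or $t_0+[h,2h]$, and let $G=G_J(w_0)$. Let $\psi$ be a diffeomorphism of $\R^d$ supported within distance $C\Lambda h^K$ of $w_0$. Assume that at each point, in the norm $|\cdot|_{J,w_0}$,
\begin{equation}
D\psi=\ell\,(\mathrm{Id}+\Xi),\quad \ell\in[\lambda_0,\lambda_0^{-1}],\quad\|\Xi\|\le\tfrac12 . \label{eq:scalar}
\end{equation}
We realize $\psi$ as the evolution map over $J$ of an admissible field $\partial_t+Bu$. With $t=t_J+hs$, let $W(s;w,\zeta)$ solve
\[
\frac{dW}{ds}=\beta(s)B(t,W)B(t,w_0)^\top G^{-1}\zeta,\qquad W(0)=w .
\]
It has bounded second derivatives in $(w,G^{-1}\zeta)$, and $\|G^{-1}\|=O(h^{-2N})$. For $|w-w_0|+|\zeta|=O(h^K)$, therefore,
\[
\partial_wW=\mathrm{Id}+O(h^{K-4N}),\quad\partial_\zeta W=A(s)+O(h^{K-4N}),
\]
where $A(s)=\bigl(\int_0^s\beta BB^\top\bigr)G^{-1}$ is evaluated at $w_0$. In the norm $|\cdot|_{J,w_0}$ the errors are $O(h)$, by \eqref{eq:norm}, and $A(s)$ is self-adjoint with spectrum in $[0,1]$.

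Since $A(1)=\mathrm{Id}$, the equation $W(1;w,\zeta)=\psi(w)$ has a smooth solution $\zeta(w)=O(h^K)$. It vanishes where $\psi(w)=w$, and $D\zeta=D\psi-\mathrm{Id}+O(h)$. The map $P_s(w)=W(s;w,\zeta(w))$ then satisfies
\[
DP_s=(\mathrm{Id}-A+\ell A)+\ell A\,\Xi+O(h).
\]
The first term has an inverse of norm at most $\lambda_0^{-1}$, and $\|(\mathrm{Id}-A+\ell A)^{-1}\ell A\|\le1$. So $DP_s$ is invertible for small $h$. As $P_s$ is the identity off the support of $\psi$, it is a proper local diffeomorphism of $\R^d$, hence a diffeomorphism. The control is therefore a smooth function of $t$ and the current position, supported in $\operatorname{int}J\times\operatorname{supp}\psi$.

\emph{Step 2: iteration.} Put $h_j=2^{-j}h$, $J_j^-=t_0+[-2h_j,-h_j]$, $J_j^+=t_0+[h_j,2h_j]$, and $|\cdot|_j=|\cdot|_{J_j^-,w_0}$. Define
\[
\psi_j(w_0+z)=w_0+\lambda\bigl(|z|_j/h_j^K\bigr)z .
\]
By \eqref{eq:slope}, condition \eqref{eq:scalar} holds for $\psi_j$ on $J_j^-$ and for $\psi_j^{-1}$ on $J_j^+$. The choice of $\lambda_0$ makes $\psi_j$ send $\{|z|_j<h_j^K\}$ into $\{|z|_{j+1}<h_{j+1}^K\}$. Since $2^K\ge C$, all supports lie in $\overline{E(w_0,\Lambda)}$.

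Realize $\psi_0,\dots,\psi_k$ on $J_0^-,\dots,J_k^-$, and then $\psi_k^{-1},\dots,\psi_0^{-1}$ on $J_k^+,\dots,J_0^+$. The resulting evolution $P_t$ is the identity at both ends of the cell and is constant for $|t-t_0|\le h_k$. For large $k$, take $\Phi(t,w)=(t,P_t(w))$.
\end{proof}

A core is much smaller than its cell, but their ratio does not depend on $h$. This is enough to catch every orbit.

\begin{lemma}\label{lem:cover}
There are finitely many pairwise disjoint, arbitrarily small cells such that every segment $I\times\{w\}$, $w\in Q$, meets one of their cores.
\end{lemma}
\begin{proof}
Divide $I$ into $k$ intervals of length $5h$. At each midpoint $t_0$ we place one layer of cells. Take a net in $Q$ of mesh $h^{K+N}/(2C)$, with $O(k^{d(K+N)})$ points. By \eqref{eq:norm}, it suffices to cover the net by the sets $E(w,1/2)$ of the chosen cells.

Within one layer, the norms at points $O(h^K)$ apart differ by a factor at most two, because $G_J$ is Lipschitz and $K>2N$. Among the net points not yet covered, choose a maximal family whose sets $E(w,1/6)$ are disjoint. Their sets $E(w,1/2)$ cover all the remaining net points. By comparison of volumes, each $\overline{E(w,\Lambda)}$ of the family meets fewer than $C'$ others, with $C'$ independent of $h$. So the family splits into $C'$ classes, each with disjoint cells. Keep a class that covers at least a fraction $1/C'$ of the remaining points.

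After $k$ layers, at most $(1-1/C')^kO(k^{d(K+N)})$ points remain. This is less than one for large $k$.
\end{proof}

\subsection{Detours to the target}
A \emph{crossing arc} is a compact embedded smooth arc tangent to $D$ and nowhere tangent to $X$. It lies in a hypersurface transverse to $X$: take the zero set of a function that vanishes on the arc and has positive $X$-derivative. Such functions glue by partitions of unity, so the hypersurface may be prescribed near a subarc.

\begin{lemma}[Detour]\label{lem:detour}
Let a crossing arc join a point $b$ to $U$ inside a transverse hypersurface $\Sigma\subset O$. There are a compact set $\Sigma_0\subset\Sigma$ and a neighborhood $V$ of $b$ in $\Sigma$ with the following property. For all small $\tau>0$, some rerouting $(\Phi_\tau,Z_\tau)$ of size $O(\sqrt\tau)$, supported within flow time $\sqrt\tau$ of $\Sigma_0$, satisfies $\Phi_\tau(V)\subset U$.
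\end{lemma}
\begin{proof}
Use a flow box with $\Sigma=\{t=0\}$. Parametrize the arc by $[0,1]$ and extend its velocity to an admissible field with small compact support. Subtracting a multiple of $X$ gives a field $Y(t,w)$ tangent to the levels. Take a smooth $g$ supported in $(-1,1)$ with $g(0)=1$, and set
\[
X_\tau=\partial_t+\tau^{-1}g'(t/\tau)Y(t,w).
\]
In the time $s=t/\tau$, its orbits satisfy $dw/ds=g'(s)Y(\tau s,w)$. The evolution $P^\tau_s$ from $s=-1$ is smooth in $\tau$, and $P^0_s=\exp(g(s)Y(0,\cdot))$. Hence $P_0^\tau(V)\subset U$ for a fixed $V$ and small $\tau$, while $P^0_1=\mathrm{id}$.

Let $\chi$ decrease smoothly from $1$ on $[0,1/2]$ to $0$ on $[1,\infty)$. Define $\Phi_\tau(t,w)$ to be $(t,P^\tau_{t/\tau}(w))$ for $t\le\tau$, and $(t,P_1^{\tau\chi(t/\sqrt\tau)}(w))$ for $t\ge\tau$. Then $Z_\tau=\Phi_\tau^*X_\tau$ equals $\partial_t$ for $t\le\tau$, and $\partial_t+O(\sqrt\tau)$ for $t\ge\tau$.
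\end{proof}

By (D1) and (D2), detours with small $\tau$ preserve draining. It remains to find the arcs. Chow's theorem does not supply them directly, since in rank two an invariant hypersurface of $X$ can block a crossing arc. Below, orbit segments may be traversed in either direction.

\begin{lemma}\label{lem:link}
Let $c$ be a crossing arc ending at $b\in O$.

(a) If an orbit segment $\sigma$ joins $b$ to $U$ and meets $c$ only at $b$, then $c$ extends, in any neighborhood of $\sigma$, to a crossing arc ending in $U$.

(b) If $O\setminus c$ is connected and meets $U$, then after finitely many detours in $O\setminus c$, each with arbitrarily small $\tau$, an orbit segment in $O$ joins $b$ to $U$.
\end{lemma}
\begin{proof}
(a) The bundle $D/\R X$ has positive rank. So the velocity of $c$ extends near $\sigma$ to an admissible field $Y$ nowhere tangent to $X$. Let $\pm X$ be the direction of $\sigma$. Starting at $b$, turn the velocity smoothly from $Y$ to $\eta Y\pm X$ through convex combinations, within time $\eta$, and then follow $\eta Y\pm X$. For small $\eta$ the curve stays near $\sigma$ and reaches $U$. It is embedded, since near $b$ one function increases along both $Y$ and $\pm X$.

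(b) Pick a point of $O\setminus c$ slightly downstream of $b$. By Chow's theorem~\cite{agrachev}, finitely many integral arcs of admissible fields $W_1,\dots,W_k$ lead from it to $U$ within $O\setminus c$. Choose open sets $U_1,\dots,U_{k+1}\subset O\setminus c$, with this point in $U_1$ and $U_{k+1}\subset U$, such that the time-one arc of $W_j$ from any point of $U_j$ is embedded in $O\setminus c$ and ends in $U_{j+1}$. We pull these objects back whenever we perform a detour.

Suppose an embedded orbit segment $\sigma\subset O$ joins $b$ to $U_j$, as it does for $j=1$. From its end, follow $W_j$ until the angle between $W_j$ and the line $\R X$ is at most $\eta$. Then follow the orthogonal projection of $W_j$ on that line until the angle is $2\eta$, and repeat up to time one. There are finitely many switches, and the velocity is always $W_j+O(\eta)$. So for small $\eta$ this path is embedded in $O\setminus c$ and ends in $U_{j+1}$.

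Join $\sigma$ to this path at the last point of the path that lies on $\sigma$. We obtain an embedded arc from $b$ to $U_{j+1}$ made alternately of nontrivial orbit segments and crossing arcs. It starts with an orbit segment, and all later pieces avoid $c$.

We now remove the last crossing piece. By (a), it and the orbit segment after it, if any, can be replaced by one crossing arc from its initial point $b'$ to $U_{j+1}$. Let $\sigma'$ be the orbit segment ending at $b'$. Perform the detour along the new arc, with support away from $c$ and from all pieces before $\sigma'$. The new $U_{j+1}$ contains a transverse disk around $b'$ that does not depend on $\tau$. For small $\tau$, the new orbit from the start of $\sigma'$ is $C^1$-close to $\sigma'$ and hits that disk. We have an arc of the same kind with one crossing piece fewer. Repeating this leaves a single orbit segment from $b$ to $U_{j+1}$. Induction on $j$ proves (b).
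\end{proof}

\begin{proposition}\label{prop:drain}
Let $X$ be admissible and nonzero off a point $p$. Let $O$ be connected and open, let $U\subset O$ be an open neighborhood of $p$, and let $S\subset O$ be compact. For every $T>0$, there is an arbitrarily small rerouting in $O\setminus\{p\}$ after which $S$ drains into $U$.
\end{proposition}
\begin{proof}
Cover $S$ by a closed ball $S_0\subset U$ about $p$ and compact sets $S_1,\dots,S_r$, each draining into a transverse coordinate disk in $O\setminus\{p\}$. By (D1), we may keep these properties throughout. Suppose that $S_0\cup\dots\cup S_{i-1}$ drains into $U$.

Apply Lemma~\ref{lem:reg} to $S_i$. By (D2), the earlier sets drain into some $U'\Subset U$. Apply Lemma~\ref{lem:cover} in each flow box, with cells so small that any cell meeting $U'$ lies in $U$. Discard the cells contained in $U$, and delete the others from $U$. Now $S_0\cup\dots\cup S_i$ drains into the union of $U$ and the cores of finitely many cells, which are disjoint from $U$ and from each other. We eliminate these cells one at a time.

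Take one cell, with center $(t_0,w_0)$. Since $\max_l|Y_l|$ is bounded below and the cell is small, an integral curve of some $Y_l$ leaves it from its center. This gives a crossing arc $c\subset\{t=t_0\}$ that ends at a point $b$ outside the cell and meets no other cell. Let $O'$ be $O$ with $p$ and all remaining cells removed. The cells are disjoint and convex in charts, and $n\ge3$, so $O'\setminus c$ is connected.

Apply Lemma~\ref{lem:link}(b) in $O'$. This preserves draining and does not affect the cells or $c$. Cut $c$ at its first point on the resulting orbit segment, and apply Lemma~\ref{lem:link}(a). We get a crossing arc from the center to $U$ that meets the cells only along $c$. Enclose it in a transverse hypersurface $\Sigma$ that avoids the other cells and agrees with $\{t=t_0\}$ wherever it meets this one.

The order of the remaining choices matters. First take $V$ and $\Sigma_0$ from Lemma~\ref{lem:detour}. Next take the pinch $\Phi$ that maps the core into $V$. Since $\Phi_*X=X$ near $\Sigma_0$, the pair
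\[
\bigl(\Phi_\tau\circ\Phi,\ X+\Phi^*(Z_\tau-X)\bigr)
\]
is a rerouting for small $\tau$, and its size tends to zero with $\tau$. The new target contains the whole core, and all of $U$ outside a small neighborhood of $\Sigma_0$. By (D1) and (D2), draining now holds with one cell fewer. Induction on the cells, and then on $i$, completes the proof.
\end{proof}

\section{Global Attractivity for Driftless Systems}
\subsection{A necessary and sufficient condition}
\begin{theorem}\label{thm:main}
Consider \eqref{eq:sys} under the assumptions of Section~II, and let $p\in M$. The following are equivalent.
\begin{itemize}
\item[(i)] A $C^\infty$ static feedback parks the system at $p$.
\item[(ii)] There are a continuous static feedback, with no closed-loop equilibrium in $M\setminus\{p\}$, and a compact set that every maximal forward solution enters.
\end{itemize}
The feedback in (i) can be chosen to satisfy any bound $|u|\le u_{\max}$ with $u_{\max}>0$.
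\end{theorem}
\begin{proof}
Clearly (i) implies (ii). For the converse we use the following observation twice. Let $k$ be a smooth feedback on $M\setminus\{p\}$, and let $(\chi_j)$ be a locally finite partition of unity there, with compact supports. If the numbers $\varepsilon_j>0$ are small enough, then
\begin{equation}
u=\Bigl(\sum_j\varepsilon_j\chi_j\Bigr)k,\qquad u(p)=0, \label{eq:flat}
\end{equation}
is smooth on $M$ and satisfies $|u|\le u_{\max}$. It has the same oriented orbits as $k$ in $M\setminus\{p\}$.

\emph{Step 1: smoothing.} Exhaust $M$ by open sets $A_0\Subset A_1\Subset\cdots$, where $A_0$ contains $p$ and the compact set in (ii). For $j\ge1$, all solutions from $\overline{A_{j+1}}\setminus A_j$ enter $A_j$. Solutions of locally uniformly convergent fields subconverge to solutions of the limit field~\cite[Ch.~II, Thm.~3.2]{hartman}. Hence the same holds for every field close enough to the given one on a suitable compact subset of $M\setminus A_{j-1}$. These requirements are locally finite. Smooth approximation on $M\setminus\{p\}$, followed by \eqref{eq:flat}, gives an admissible $X$ that is nonzero off $p$ and whose orbits all enter $A_1$.

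\emph{Step 2: successive reroutings.} Take relatively compact connected open sets $B_0\Supset B_1\Supset\cdots$ shrinking to $p$, with $A_1\subset B_1$. Start from $(\Phi_0,Z_0)=(\mathrm{id},X)$. Given $(\Phi_j,Z_j)$, apply Proposition~\ref{prop:drain} to $Z_j$ and the system $\Phi_j^*f_i$, with $T=2^{-j}$ and
\[
O_j=\Phi_j^{-1}(B_j),\ \ S_j=\Phi_j^{-1}(\overline{B_{j+1}}),\ \ U_j=\Phi_j^{-1}(B_{j+2}).
\]
Let $(\Phi_{j+1},Z_{j+1})$ be the composite rerouting. Then $O_{j+1}\Subset O_j$, and every $Z_{j+1}$-orbit from $S_j$ enters $\Phi_{j+1}^{-1}(B_{j+2})\subset S_{j+1}$ before time $2^{-j}$.

Let the sizes decrease so fast that $Z_j$ converges uniformly to a continuous field $Z$ that inherits all these properties through (D1). Choose them also so small that all $Z$-solutions from $\overline{B_0}$ enter $B_1$. Outside $B_0$ we have $Z=X$, so every $Z$-solution reaches $S_0$.

\emph{Step 3: the limit.} The set $\mathcal K=\bigcap_jO_j$ is compact. Outside $O_j$, both sequences are constant from index $j$ on. Hence $Z$ is smooth and nonzero on $M\setminus\mathcal K$, the maps $\Phi_j$ converge to a diffeomorphism
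\[
\Phi:M\setminus\mathcal K\to M\setminus\{p\},
\]
and $\Phi_*Z$ is admissible on $M\setminus\{p\}$.

A $Z$-solution from $S_0$ visits $S_1,S_2,\dots$ within total time $2$, and $Z$ is bounded near $\mathcal K$. So every maximal forward orbit of $Z$ in $M\setminus\mathcal K$ tends to $\mathcal K$. It eventually stays in each $O_j$, and thus its image under $\Phi$ tends to $p$. Write $\Phi_*Z=\sum k_if_i$ and apply \eqref{eq:flat}. The closed-loop forward orbits are relatively compact, so the solutions exist for all $t\ge0$ and tend to $p$.
\end{proof}

\begin{corollary}
If $M$ is compact, then \eqref{eq:sys} can be parked at $p$ by smooth static feedback if and only if $D$ has a continuous section with no zero off $p$. In particular, this holds for every $p$ when one of the $f_i$ never vanishes.
\end{corollary}

\begin{remark}
The corollary covers, for example, the attitude of a rigid body driven by two angular velocities. On noncompact manifolds, (ii) is a real restriction even when the $f_i$ are independent. Smooth parking yields a compact globally asymptotically stable set, which has the Euler characteristic of $M$. By~\cite[Prop.~1, Thm.~1]{kvalheim}, this number must vanish if some continuous field is nowhere in $D$. Thus the nonholonomic integrator on $\R^3$ cannot be parked by continuous static feedback, and neither can a unicycle whose heading is unwrapped to $\R$.
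\end{remark}

\subsection{Acceleration inputs}
\begin{proposition}\label{prop:acc}
Assume (ii), and let $f_1,\dots,f_r$ be bounded in some complete Riemannian metric. Then \eqref{eq:sys}, extended by $\dot u_i=a_i$ for $i\le r$, can be parked at $(p,0)$ by smooth static feedback.
\end{proposition}
\begin{proof}
Let $k$ be the feedback of Theorem~\ref{thm:main}, with closed loop $X$ and flow $\varphi_t$. By decreasing the $\varepsilon_j$ in \eqref{eq:flat}, we may assume $|X|\le1$ and $\|\nabla X\|\le1/2$. Put $u_i=k_i(q)$ for $i>r$, and
\[
a_i=dk_i(q)\,\dot q-(u_i-k_i(q)),\qquad i\le r .
\]
Then $u-k(q)$ decays like $e^{-t}$. So $\dot q=X(q)+O(e^{-t})$, and the solution is forward complete. The curve $s\mapsto\varphi_{t-s}(q(s))$, $s\ge t$, has speed $O(e^{(s-t)/2}e^{-s})$ and length $O(e^{-t})$. Hence $q_*=\lim_{s\to\infty}\varphi_{-s}(q(s))$ exists, and $q(t)$ is within $O(e^{-t})$ of $\varphi_t(q_*)$, which tends to $p$. Finally, $u\to k(p)=0$.
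\end{proof}

\section{A Smoothness Threshold for the Bicycle}
In \eqref{eq:bike} the steering input acts only while the car moves, so Proposition~\ref{prop:acc} does not apply. We write $C^{1,\alpha}$ for functions with locally $\alpha$-H\"older first derivatives.

\subsection{Global parking below the threshold}
\begin{theorem}\label{thm:yes}
Let $\phi_{\max}\in(0,\pi/2)$, $a_{\max}>0$, and $\alpha\in(0,1)$. There is a static feedback with $|\phi|<\phi_{\max}$ and $|a|\le a_{\max}$ that parks \eqref{eq:bike} at the origin of $\R^2\times\mathbb S^1\times\R$. Its steering law is smooth. Its acceleration law is $C^{1,\alpha}$, and smooth away from the origin.
\end{theorem}
\begin{proof}
Take $R>2L/\tan\phi_{\max}$ and write $\tan\phi=L/(R+\nu)$, with a new input $|\nu|\le R/2$. Put $\n=(\cos\theta,\sin\theta)$, $\n^\perp=(-\sin\theta,\cos\theta)$, and $e=(x,y-R)+R\n^\perp$. Then
\begin{equation}
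\dot\theta=\frac v{R+\nu},\qquad\dot e=\nu\,\dot\theta\,\n . \label{eq:lap}
\end{equation}
The car will drive laps near the circle $e=0$, which passes through the target.

\emph{Step 1: the final approach.} Fix an integer $N\ge4$ with $(N-3)(1-\alpha)\ge5\alpha$. Near the origin use the coordinates
\[
\rho=-\theta,\quad z_1=-e\cdot\n^\perp,\quad z_2=e\cdot\n,\quad z_3=v-\rho^N,
\]
and set $\nu=z_1+z_3$. This smooth law lets the speed do the steering: $dz_1/d\theta=z_2$ and $dz_2/d\theta=z_3$. For $\rho>0$ define
\[
\xi=\Bigl(\frac{z_1}{\rho^{N+2}},\frac{z_2}{\rho^{N+1}},\frac{z_3}{\rho^N}\Bigr),\quad
a_{\rm f}=-\rho^{2N-1}\frac{N+k\cdot\xi}{R+\nu}.
\]
With $a=a_{\rm f}$, and in the time $-\ln\rho$, we obtain
\begin{align*}
\xi_1'&=(N+2)\xi_1+\xi_2,\qquad\xi_2'=(N+1)\xi_2+\xi_3,\\
\xi_3'&=N(1+\xi_3)-(N+k\cdot\xi)/(1+\xi_3).
\end{align*}
By pole placement, some $k\in\R^3$ makes $\xi=0$ locally exponentially stable. Solutions with small $\rho>0$ and small $\xi$ then tend to the origin.

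Let $\chi$ be a smooth cutoff, equal to one near $0$ and supported in $|\xi|\le1/2$. Near the origin put
\begin{equation}
a=a_0+H,\qquad a_0=(\theta^2+|e|^2+v^2)^N, \label{eq:alocal}
\end{equation}
where $H=\chi(\xi)(a_{\rm f}-a_0)$ for $\rho>0$ and $H=0$ otherwise. The function $H$ is smooth off the origin and vanishes for $v\le0$. It is $\rho^{2N-1}$ times a smooth function of $(\rho,\xi)$, so
\[
|\nabla H|\le C\rho^{N-3},\qquad|\nabla^2H|\le C\rho^{-5}.
\]
Take two points at distance $s$, the larger of whose first coordinates is $\rho>0$. If $s\le\rho/2$, their gradients differ by $O(\min\{\rho^{N-3},\rho^{-5}s\})=O(s^\alpha)$. Otherwise they differ by $O(\rho^{N-3})=O(s)$. Hence $a\in C^{1,\alpha}$.

\emph{Step 2: extension.} Let $\sigma_0=\frac12\sqrt{a_{\max}R}$. Choose a smooth nonincreasing $\sigma>0$ on $[-\pi/2,0)$, equal to $\sigma_0$ near $-\pi/2$ and to $\rho^N$ near $0$, with $|\sigma'|\le2\sigma_0$. Let $\Gamma$ be the curve $e=0$, $v=\sigma(\theta)$, and let $\Theta=[-3\pi/2,-\pi/2]$.

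Take a smooth $\beta_0\ge0$ of integral one supported in $(-3\pi/2,-\pi)$. Put $\beta(\theta)=\beta_0(\theta)+\beta_0(\theta-\pi/2)$ and $r=R/(4\max\beta)$. Extend the laws of Step~1 from a neighborhood of the origin so that:
\begin{itemize}
\item on $\Gamma$, $\nu=0$ and $a=\sigma\sigma'/R$;
\item for $\theta$ near $\Theta$, and outside a compact set, $\nu=0$ and $a=-a_{\max}\tanh(v-\sigma_0)$;
\item everywhere, $|\nu|\le r/(4\pi)$ and $|a|\le a_{\max}$;
\item $a<0$ for $v\ge2\sigma_0$, and $a>0$ for $v\le0$ except at the origin.
\end{itemize}
These conditions are convex, and near each point one of the displayed laws satisfies all of them. A partition of unity therefore gives the extension. The curve $\Gamma$ is an orbit, and $\xi=0$ on its final part. So there is $\varepsilon\in(0,1/2]$ such that every solution passing through
\begin{equation}
\theta=-\pi/2,\qquad|e|\le\varepsilon r,\qquad|v-\sigma_0|\le\varepsilon \label{eq:gate}
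\end{equation}
tends to the origin without finishing its lap.

\emph{Step 3: contraction during a lap.} We change the laws only for $\theta\in\Theta$, which does not affect the last statement. The matrix $G(\theta)=\int_{-3\pi/2}^\theta\beta\,\n\n^\top$ increases from $0$ to $\mathrm{Id}$ across $\Theta$. Let $\sat$ be a smooth radial $1$-Lipschitz map, with $\sat(e)=e$ for $|e|\le r$ and $r\le|\sat(e)|\le2r$ otherwise. Then
\[
P_\theta(e_0)=e_0-(1-\varepsilon)G(\theta)\sat(e_0)
\]
is the identity minus a contraction, hence a diffeomorphism. The formula
\begin{equation}
\nu\bigl(\theta,P_\theta(e_0)\bigr)=-(1-\varepsilon)\beta(\theta)\,\n\cdot\sat(e_0) \label{eq:sector}
\end{equation}
defines a smooth feedback with $|\nu|\le R/2$, under which $e=P_\theta(e_0)$ solves \eqref{eq:lap}. A passage through $\Theta$ thus lowers $|e|$ by at least $r/2$ if $|e_0|>r$, and ends with $|e|\le\varepsilon r$ otherwise. The rest of a lap raises $|e|$ by at most $r/4$.

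On $\Theta$ take $a=-a_{\max}\tanh(b(\theta)(v-\sigma_0))$, where $b\ge1$ is smooth, equals $1$ near the ends, and equals $1/\varepsilon$ on the middle half. Then $|v-\sigma_0|$ does not increase on $\Theta$. Suppose $0<v\le2\sigma_0$. If $|v-\sigma_0|$ stayed above $\varepsilon$, then $v^2/2$ would change on the middle half by at least $\frac\pi4\tanh(1)\,a_{\max}R>2\sigma_0^2$, which is impossible. So the passage ends with $|v-\sigma_0|\le\varepsilon$.

\emph{Step 4: convergence.} All solutions are forward complete and eventually satisfy $v\le2\sigma_0$. If $v\le0$ forever, then $v$ is monotone, and $a\to0$ by Barbalat's lemma. On $\{v\le0\}$, $a$ is bounded away from zero outside every neighborhood of the origin, so the solution tends to the origin.

Otherwise $v>0$ from some time on, and the unwrapped heading increases. It is bounded, since after enough laps the solution would pass through \eqref{eq:gate}. Hence $\theta$ and $e$ converge, and $v$ is integrable with bounded derivative, so $v\to0$. The limit is an equilibrium, and the origin is the only one.
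\end{proof}

\subsection{No attractivity at the threshold}
The obstruction applies to every system
\begin{equation}
\dot q=vF(q,u),\qquad\dot v=a,\qquad\dim q\ge2, \label{eq:pedal}
\end{equation}
with $F$ locally Lipschitz and nowhere zero. This includes \eqref{eq:bike}, with or without trailers.

\begin{theorem}\label{thm:no}
Consider \eqref{eq:pedal} with $u(q,v)$ locally Lipschitz and $a(q,v)$ of class $C^{1,1}$. If the origin is an isolated equilibrium, then the initial states whose solutions tend to it form a set of measure zero. In particular, no such feedback makes the origin locally attractive.
\end{theorem}
\begin{proof}
Work in a small neighborhood of the origin, and write $a=g(q)+v\,b(q,v)$. Here $g\in C^{1,1}$ and $b$ is Lipschitz. The function $g$ has no zero in a punctured ball, which is connected. Reversing the sign of $v$ if needed, we may assume $g>0$ there. Let $C$ be a Lipschitz constant of $\nabla g$. Evaluating $g$ at $q-\nabla g(q)/C$ gives Glaeser's inequality $|\nabla g|^2\le2Cg$~\cite{glaeser}. So $\sqrt g$ is Lipschitz.

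A nonconstant solution tending to the origin eventually crosses $v=0$ only upward. It therefore ends with $v>0$ or with $v<0$. Choose coordinates $q=(x,\hat q)$ in which the first component $F_1$ of the closed-loop $F$ is positive, and use $x$ as the independent variable:
\[
\frac{d\hat q}{dx}=\frac{\hat F}{F_1},\qquad\frac{dv}{dx}=\frac{\gamma^2}v+\frac b{F_1},\qquad\gamma=\sqrt{g/F_1}.
\]
The functions $\hat F/F_1$, $b/F_1$, and $\gamma$ are Lipschitz.

Compare, at equal $x$, two such solutions whose speeds have the same sign. Let $\Delta=(\hat q_1-\hat q_2,v_1-v_2)$. At a given $x$, label them so that $s=1-v_2/v_1\in[0,1)$. Then
\begin{align*}
(v_1-v_2)\Bigl(\frac{\gamma_1^2}{v_1}-\frac{\gamma_2^2}{v_2}\Bigr)
&\le s(\gamma_1^2-\gamma_2^2)-s^2\gamma_2^2\\
&\le2(\gamma_1-\gamma_2)^2,
\end{align*}
where the last step uses $2s\gamma_2(\gamma_1-\gamma_2)-s^2\gamma_2^2\le(\gamma_1-\gamma_2)^2$. Despite the division by $v$, we conclude that
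\begin{equation}
\frac d{dx}|\Delta|^2\le C'|\Delta|^2 . \label{eq:onesided}
\end{equation}

If the speeds are negative, then $x>0$ and $\Delta(0^+)=0$. By \eqref{eq:onesided}, $\Delta\equiv0$, so at most one orbit arrives in reverse.

If the speeds are positive, then $x<0$. Suppose that they agree at some $x_0$. In a small enough neighborhood, \eqref{eq:onesided} gives $|\Delta|\le2|\Delta(x_0)|$ on $[x_0,0)$. Integrating the equation for $\hat q$ up to $x=0$ yields $|\Delta(x_0)|\le C''|x_0|\,|\Delta(x_0)|$, so $\Delta(x_0)=0$. Thus the Borel set of states that converge while staying in the neighborhood with $v>0$ has at most one point for each $(x,v)$. By Fubini's theorem it is null.

The full basin is a countable union of preimages of these null sets under the time-one map of a locally bi-Lipschitz flow, so it is null too. The last assertion follows because an attractive equilibrium is isolated.
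\end{proof}

\begin{remark}
The two theorems reflect one conflict. To avoid stalling, the acceleration at rest must have one sign. If it is also $C^{1,1}$, it depends too weakly on position to correct a lateral error. The analytic law $a_{\rm f}$ does attract an open set, but it has other equilibria arbitrarily near the target. Removing them, in \eqref{eq:alocal}, is the only step that loses smoothness.
\end{remark}

\section{Cars with Trailers: A Benchmark for Global Parking}
Consider the first three equations of \eqref{eq:bike} with a steering-rate input $\dot\phi=\omega$ and $\ell\ge0$ trailers,
\[
\dot\theta_j=\frac v{L_j}\sin(\theta_{j-1}-\theta_j)\prod_{i=1}^{j-1}\cos(\theta_{i-1}-\theta_i),\quad\theta_0=\theta .
\]
The hitches turn freely, and the steering angle is limited to $|\phi|<\phi_{\max}<\pi/2$. The configuration space is $M=\R^2\times(\mathbb S^1)^{\ell+1}\times(-\phi_{\max},\phi_{\max})$.

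\begin{corollary}\label{cor:car}
For every $\ell$, every $\phi_{\max}$, and every $p\in M$, a smooth bounded static feedback $(v,\omega)$ parks this vehicle at $p$. With the inputs $(a,\omega)$, where $\dot v=a$, a smooth static feedback parks it at $(p,0)$.
\end{corollary}
\begin{proof}
The system has rank two and is bracket generating~\cite{laumond}. To check (ii), set $v=1$. Let $\phi_{\rm r}(\theta,e)$ be the steering angle given by \eqref{eq:sector} with $\varepsilon=1/2$, and by $\nu=0$ off $\Theta$. Take a diffeomorphism $\varsigma:(-\phi_{\max},\phi_{\max})\to\R$, and choose $\omega$ so that the error $\delta=\varsigma(\phi)-\varsigma(\phi_{\rm r})$ satisfies $\dot\delta=-\delta$.

There is no equilibrium, and $\phi-\phi_{\rm r}\to0$. The law \eqref{eq:sector} is uniformly Lipschitz in $e$, so every sufficiently late lap that starts with $|e|>r$ lowers $|e|$ by at least $r/4$. All solutions therefore enter one compact set, and Theorem~\ref{thm:main} applies. The field multiplying $v$ is bounded in the complete product metric with coordinate $\varsigma(\phi)$, so Proposition~\ref{prop:acc} gives the second claim.
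\end{proof}

\section{Conclusion}
For bracket-generating driftless systems of constant rank, in dimension at least three, smooth static parking from every state requires only a continuous feedback that reaches a compact set without stalling. For the bicycle with Lipschitz steering, the acceleration law can be $C^{1,\alpha}$ exactly when $\alpha<1$. The price is paid in performance. The general construction is an existence proof, a small disturbance near the target can trigger a long maneuver, and the bicycle law converges only at an algebraic rate. Natural next questions concern the best rate at a given smoothness, real-analytic feedback, and limits on the hitch angles.

\end{document}
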